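# A square-root law for linear programming formulations of appointment scheduling

Claude

*Autonomous unpublished manuscript*

This article asks how far the linear program for single-server appointment scheduling can be compressed. If each of $n$ jobs independently takes one of $m$ equally likely durations, the standard formulation has a block of constraints for each of $K=m^n$ scenarios. We consider all linear programs in which, as in the standard one, the possible durations enter only as affine terms of the right-hand side. We construct an exact program of this kind with $O(m^{\lceil n/2\rceil}\log K)$ inequalities. We then prove that every such program needs $K^{1/2-o(1)}$ inequalities, for fixed $n\ge 3$, positive idling and tardiness costs, and $m\to\infty$. For even $n$ the exponent $1/2$ is therefore exact. The lower bound uses no complexity assumption, holds for identically distributed durations, and tolerates an additive error of $K^{-2}$.

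## 1. Introduction

An appointment schedule is fixed before the durations of the jobs are known. Its cost is an average of waiting, idling and tardiness over all combinations of durations. Denton and Gupta (2003) wrote this Appointment Scheduling Problem (ASP) as a two-stage stochastic linear program. The durations occur only on its right-hand side, so its dual solution prices changes in the durations, and their aggregation bounds are built on these prices. The drawback, as they observed, is size. Ten independent jobs with ten possible durations each already give $10^{10}$ scenarios. We ask how much of this size is unavoidable.

Later work has mostly avoided the full program. Begen and Queyranne (2011) used discrete convexity to solve the ASP with independent integer durations, in time polynomial in the number of jobs and the largest duration. Begen *et al.* (2012) obtained near-optimal schedules from polynomially many samples. On the negative side, general two-stage programs with independent data are #P-hard (Dyer and Stougie, 2006; Hanasusanto *et al.*, 2016). These results do not determine the size of the smallest linear program for the ASP.

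Unconditional lower bounds on the size of linear programs go back to Yannakakis (1991) and Fiorini *et al.* (2015). The closest ones concern knapsack polytopes. For $r$ items, Pokutta and Van Vyve (2013) proved a bound of $2^{\Omega(\sqrt r)}$. Göös *et al.* (2018) raised it to $2^{\Omega(r/\log r)}$, and a recent preprint obtains $2^{\Omega(r)}$ (arXiv:2612.35578). These bounds leave the constant in the exponent undetermined, as does the lifting theorem of Kothari *et al.* (2017). Sharp exponents are known in some other settings. Kwan *et al.* (2022) constructed low-dimensional polytopes that need nearly as many inequalities as they have vertices. Erickson (1999) showed that meeting in the middle is essentially optimal for $n$-SUM in a restricted decision tree model.

We find the constant in the exponent for the ASP with a fixed even number $n\ge4$ of jobs. Proposition 2 reduces the program to about the square root of the number of scenarios. It combines the splitting idea of Horowitz and Sahni (1974) with the relaxed sorting networks of Goemans (2015). Proposition 3, our main result, shows that no smaller exponent is possible while the durations stay on the right-hand side. Its proof rests on a matrix, built from a linear code and its dual, whose nonnegative rank is nearly full. To our knowledge both bounds are new.

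Section 2 defines the model and the class of formulations. Section 3 gives the two bounds. Section 4 examines the restriction to the right-hand side and draws a consequence for knapsack polytopes. Section 5 summarizes the results and their limits. The longer proofs are in the appendices.

## 2. Formulation and preliminary analysis

One server processes $n\ge2$ jobs in a given order, and no job may start before its appointment. Our notation is as follows:

- $\mathbf x\ge0$ = vector of allowances for the first $n-1$ jobs;
- $a_j=x_1+\dots+x_{j-1}$ = appointment time of job $j$, with $a_1=0$;
- $d$ = session length, also written $a_{n+1}$;
- $Z_j$ = duration of job $j$;
- $c^w_j\ge0$ = unit cost of waiting for job $j$;
- $c^s\ge0$ = unit cost of idling between jobs;
- $c_\ell\ge0$ = unit cost of tardiness with respect to $d$.

The durations are independent, and $Z_j$ is drawn uniformly from a list $z_{j1},\dots,z_{jm}$, where $m\ge2$ and repetitions are allowed. The vector $\mathbf z$ collects the lists, and $K=m^n$ is the number of scenarios. An instance is *i.i.d.* if all jobs share one list, in which case we regard $\mathbf z$ as a point of $\mathbb R^m$.

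Put

$$T_j=\max_{1\le i\le j}\Big(a_i+\sum_{l=i}^{j-1}Z_l\Big),\qquad j=1,\dots,n+1. \tag{1}$$

Job $j$ starts at $T_j$ and waits $T_j-a_j$. The total idle time is $T_n-\sum_{l<n}Z_l$, and the tardiness is $T_{n+1}-d$. The expected cost is therefore

$$Q(\mathbf x,\mathbf z)=\sum_{j=2}^{n+1}\gamma_jE[T_j]+\text{an affine function of }(\mathbf x,\mathbf z), \tag{2}$$

where $\gamma_j=c_j^w$ for $j<n$, $\gamma_n=c_n^w+c^s$ and $\gamma_{n+1}=c_\ell$. We write $Q^*(\mathbf z)=\min_{\mathbf x\ge0}Q(\mathbf x,\mathbf z)$.

### 2.1. *Formulations and their size*

A *formulation* is a linear program

$$\min_{\mathbf y}\{\mathbf c\mathbf y\mid \mathcal W\mathbf y\ge\mathbf h(\mathbf z),\ \mathcal W'\mathbf y=\mathbf h'(\mathbf z)\} \tag{3}$$

in which $\mathbf h$ and $\mathbf h'$ are affine maps and $\mathbf c,\mathcal W,\mathcal W'$ do not depend on $\mathbf z$. The coefficients may be any real numbers, and may depend in any way on $n$, $m$, $d$ and the costs. An affine term in $\mathbf z$ can be added to the objective through one more variable and one more equation.

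The *size* of a formulation is its number of inequalities, including sign restrictions. Variables and equations are not counted. The formulation is *exact* if its value is $Q^*(\mathbf z)$ for all $\mathbf z\ge0$.

The deterministic equivalent of Denton and Gupta (2003) is an exact formulation of size $\Theta(nK)$. A fixed sample of scenarios, a fixed grouping of scenarios into cells, and a fixed collection of L-shaped cuts also give formulations, usually inexact ones. The definition covers much more than these, since $\mathbf y$ need not refer to scenarios or even to a schedule.

The following observation allows us to sum over all pairs from two lists without enumerating the pairs.

**Proposition 1.** *For vectors $\mathbf f$ and $\mathbf g$ of length at most $r$, where $r\ge2$, let*

$$\Gamma(\mathbf f,\mathbf g)=\sum_{\alpha,\beta}\max(f_\alpha,g_\beta).$$

*Then $\Gamma(\mathbf f,\mathbf g)$ is the minimum of a linear program with $O(r\log r)$ variables and constraints, in which $\mathbf f$ and $\mathbf g$ appear only linearly on the right-hand side.*

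**Proof.** Let $\Psi(\mathbf f)=\sum_{\alpha<\alpha'}\max(f_\alpha,f_{\alpha'})$. This function is convex and symmetric. On nondecreasing vectors it equals the linear function $\sum_\alpha(\alpha-1)f_\alpha$. Writing $\Psi(\mathbf f,\mathbf g)$ for its value on the concatenated vector, we have

$$\Gamma(\mathbf f,\mathbf g)=\Psi(\mathbf f,\mathbf g)-\Psi(\mathbf f)-\Psi(\mathbf g).$$

There are sorting networks on $r$ inputs with $O(r\log r)$ comparators (Ajtai *et al.*, 1983). Following Goemans (2015), replace each comparator with inputs $(s,t)$ and outputs $(s',t')$ by the constraints

$$s'+t'=s+t,\qquad t'\ge s,\qquad t'\ge t.$$

These place $(s,t)$ on the segment from $(s',t')$ to $(t',s')$. Hence no symmetric convex function decreases from the input of a relaxed network to its output.

Pass $\mathbf f$ and $\mathbf g$ through separate relaxed networks, with outputs $\mathbf f'$ and $\mathbf g'$. Pass $(\mathbf f',\mathbf g')$ through a third, with output $\mathbf e$. Require $\mathbf f'$, $\mathbf g'$ and $\mathbf e$ to be nondecreasing. Then $\Psi(\mathbf e)-\Psi(\mathbf f')-\Psi(\mathbf g')$ is linear, and we take it as the objective. At every feasible point,

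$$\Psi(\mathbf e)-\Psi(\mathbf f')-\Psi(\mathbf g')\ge\Gamma(\mathbf f',\mathbf g')\ge\Gamma(\mathbf f,\mathbf g).$$

The first inequality follows from $\Psi(\mathbf e)\ge\Psi(\mathbf f',\mathbf g')$. The second holds because $\Gamma$ is convex and symmetric in each list. True comparators give equality in both. ■

## 3. A smaller formulation and a matching bound

### 3.1. *Splitting the session*

**Proposition 2.** *For all $n,m\ge2$ there is an exact formulation with $O(m^{\lceil n/2\rceil}\log K)$ variables and constraints, where the implied constant is absolute. The allowances are among its variables, and its value with $\mathbf x$ held fixed is $Q(\mathbf x,\mathbf z)$.*

**Proof.** Fix $2\le j\le n+1$ and put $r=1+\lceil (j-1)/2\rceil$. By Equation (1),

$$T_j=\sum_{l=r}^{j-1}Z_l+\max(T_r,T'),\qquad T'=\max_{r\le i\le j}\Big(a_i-\sum_{l=r}^{i-1}Z_l\Big).$$

Here $T_r$ depends only on $Z_1,\dots,Z_{r-1}$, and $T'$ only on $Z_r,\dots,Z_{j-1}$. These two groups are independent, and each has at most $N_j=m^{\lceil (j-1)/2\rceil}$ equally likely outcomes.

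Introduce a variable $f_\alpha\ge T_r$ for each outcome of the first group, and a variable $g_\beta\ge T'$ for each outcome of the second. Each such condition consists of at most $j$ inequalities that are linear in the new variable and in $(\mathbf x,\mathbf z)$. Since $\Gamma$ is nondecreasing, the minimum of $m^{-(j-1)}\Gamma(\mathbf f,\mathbf g)$ under these conditions is $E[\max(T_r,T')]$.

Proposition 1 thus represents $E[T_j]$ by a program with $O(N_j\log K)$ variables and constraints. The weights in Equation (2) are nonnegative, so these programs can be added. Finally, $\sum_jN_j=O(m^{\lceil n/2\rceil})$. ■

For ten jobs with ten durations each, the lists $\mathbf f$ and $\mathbf g$ have at most $10^5$ entries. The networks of Batcher (1968) have small constants and can be substituted at the cost of another logarithmic factor.

### 3.2. *The lower bound*

One might hope to gain more by splitting the session into many parts. Our main result shows that neither this nor any other device within Equation (3) lowers the exponent below $1/2$.

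**Proposition 3.** *Fix $n\ge3$, $d=2n$, costs $c_j^w\ge0$, $c^s>0$, $c_\ell>0$, and $\varepsilon>0$. For every sufficiently large $m$ there is a list $\mathbf z^0\in[1,3]^m$ with the following property. A formulation has size at least $K^{1/2-\varepsilon}$ if, on i.i.d. instances, either*

*(a) its value equals $Q^*$ in some neighborhood of $\mathbf z^0$; or*

*(b) its value is within $K^{-2}$ of $Q^*$ throughout $[1,3]^m$.*

**Proof.** See Appendix B. ■

For exact formulations, the choice $d=2n$ only fixes the unit of time. Thus, for these costs and fixed even $n\ge4$, the smallest exact formulation has size

$$K^{1/2+o(1)}\qquad(m\to\infty).$$

In part (a) the formulation may be designed with full knowledge of $\mathbf z^0$, and the neighborhood may be arbitrarily small. The bound therefore applies even to a program built only for exact sensitivity analysis of that one instance.

#### 3.2.1. *A matrix of nearly full nonnegative rank*

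The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. As in Yannakakis (1991), a small formulation will give a short sum of this kind for a certain matrix, which we now define.

Let $p$ be a prime, $q=p^t$, $V=\mathbb F_q^n$ and $N=|V|=q^n$. Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_p$ be the trace. Given an $n\times n$ matrix $P$ over $\mathbb F_q$ and $u,v\in V$, put

$$\hat u=(u,Pu),\qquad \check v=(-P^{\mathsf T}v,\,v).$$

These vectors of length $2n$ are orthogonal. Define $b(u,v)\in\mathbb F_p^{2n}$ by

$$b_j(u,v)=\mathrm{Tr}(\hat u_j\check v_j)+\mathbf 1\{j=1\}. \tag{4}$$

Its coordinates sum to one, so at least one is nonzero. Writing $|\cdot|$ for the number of nonzero coordinates of a vector, we obtain a nonnegative $N\times N$ matrix

$$M(u,v)=|b(u,v)|-1. \tag{5}$$

**Proposition 4.** *Fix $n\ge2$, a prime $p>n(2n-1)$ and $\varepsilon>0$. For every sufficiently large $t$ there is a choice of $P$ such that every nonnegative matrix within $p^{-2n}/4$ of $M$ in each entry has nonnegative rank at least $N^{1-\varepsilon}$.*

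**Proof.** See Appendix B. ■

Several ingredients are borrowed. Matrices that count violated conditions and subtract one were used by Hrubeš (2012) and Göös *et al.* (2018). We test $M$ against rectangles, as in Rothvoss (2017). We also show that large rectangles behave like nonnegative functions of few coordinates of $b$, following the plan of Chan *et al.* (2016) and Göös *et al.* (2016).

The new step carries this plan down to rectangles with only $N^{1+\varepsilon}$ entries. It uses a generic code of rate one half, together with an entropy inequality that controls the whole linear span of the biased Fourier characters.

## 4. Insights and examples

### 4.1. *Durations on a grid*

Some restriction on how the data enter is needed, because the optimal value of a single instance can be written into a trivial program. The next result shows that our restriction also matters in a practical case. For durations on a coarse grid, it pays to move the distribution into the constraint matrix.

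**Proposition 5.** *Suppose the durations are independent with arbitrary distributions on $\{0,\dots,D\}$, where $D\ge1$. Then the ASP is equivalent to a linear program with $O(n^3D)$ variables and inequalities, whose matrix contains the probabilities.*

**Proof.** Take variables $y_{i,j,s}$ for $1\le i\le j\le n+1$ and integers $0\le s\le(j-i)D$. Set $y_{i,n+2,s}=0$ and $\gamma_1=0$, and impose

$$y_{i,j,s}\ge\gamma_j(a_i+s)+\sum_{k=0}^D\Pr(Z_j=k)\,y_{i,j+1,s+k},\qquad y_{i,j,s}\ge y_{j,j,0},$$

with the convention $Z_{n+1}=0$.

Define $\Phi_{n+2}=0$ and, working backward,

$$\Theta_j(t)=\gamma_jt+E[\Phi_{j+1}(t+Z_j)],\qquad \Phi_j(t)=\Theta_j(\max(t,a_j)).$$

Then $\Phi_1(0)=\sum_j\gamma_jE[T_j]$. All these functions are nondecreasing, so $\Phi_j(t)=\max(\Theta_j(t),\Theta_j(a_j))$. Backward induction gives $y_{i,j,s}\ge\Phi_j(a_i+s)$ at every feasible point, and equality throughout is feasible. It remains to minimize $y_{1,1,0}$ plus the affine term in Equation (2), over $\mathbf y$ and $\mathbf x\ge0$. ■

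This is the linear programming form of a dynamic program (Manne, 1960). Van Eekelen *et al.* (2025) use the same time points $a_i+s$ to evaluate a given schedule. The point here is that the appointment times can remain decision variables.

### 4.2. *Multiple-choice knapsack polytopes*

Given $n$ classes of $m$ weighted items and a capacity, consider the selections of one item per class that respect the capacity. The convex hull of their incidence vectors is a multiple-choice knapsack polytope. Its *extension complexity* is the least number of inequalities describing a polyhedron that projects onto it.

**Proposition 6.** *For fixed $n\ge3$ and $m\to\infty$, the largest extension complexity of such a polytope is at least $m^{n/2-o(1)}$ and at most $O(m^{\lceil n/2\rceil})$.*

**Proof.** See Appendix B. ■

The upper bound is a network form of the method of Horowitz and Sahni (1974). For even $n$, no linear extended formulation improves on its exponent.

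## 5. Summary and conclusions

For independent durations drawn from lists of $m$ equally likely values, our findings are as follows:

- The deterministic equivalent can be replaced by an exact program of size $O(m^{\lceil n/2\rceil}\log K)$ that keeps the durations on the right-hand side.
- Among such programs, for fixed $n\ge3$ and positive idling and tardiness costs, size $K^{1/2-o(1)}$ is necessary. This holds even for i.i.d. durations and with an error of $K^{-2}$.
- On a coarse grid, a program of polynomial size exists once probabilities are allowed in the matrix.

The lower bound is asymptotic, and our proof requires $m$ to be very large relative to $n$. It concerns the size of formulations, so it does not bound the running time of adaptive algorithms or rule out sampling at moderate accuracy. Two questions remain open. For odd $n$, our bounds differ by a factor of about $\sqrt m$. For fixed $m$ and growing $n$, we do not know whether the exponent $1/2$ is optimal.

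## Appendices

### Appendix A: The rectangle refinement technique

We use the notation of Section 3.2.1. Let $\omega=e^{2\pi\mathrm i/p}$ and $\kappa=p^{2n}$. For $\lambda\in\mathbb F_p^{2n}$ put

$$\chi_\lambda(u,v)=\omega^{\lambda\cdot b(u,v)}.$$

A *rectangle* is a set $R=A\times B\subseteq V\times V$. Let $\mu_\lambda(R)$ be the average of $\chi_\lambda$ over $R$. Call $R$ *$\delta$-regular* if

$$\Big|\sum_{R'}\big(\chi_\lambda-\mu_\lambda(R)\big)\Big|\le\delta|R|$$

for every $\lambda$ and every rectangle $R'\subseteq R$.

A function with values in $[0,1]$ is an average of indicator functions. A complex function of modulus at most one is a combination of four such functions with coefficients $\pm1,\pm\mathrm i$. Hence, if $(X,Y)$ is uniform on a $\delta$-regular rectangle and $|f|,|g|\le1$, then

$$\big|E[(\chi_\lambda(X,Y)-\mu_\lambda)f(X)g(Y)]\big|\le16\delta. \tag{A1}$$

The next lemma is a standard weak regularity statement in the style of Duke *et al.* (1995).

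**Lemma A1.** *Every rectangle $R$ can be partitioned into at most $4^{\kappa/\delta^3}$ rectangles so that the pieces that are not $\delta$-regular contain at most $\delta|R|$ points in total.*

**Proof.** Give a partition the energy

$$\sum_{R'}\frac{|R'|}{|R|}\sum_\lambda|\mu_\lambda(R')|^2\in[0,\kappa].$$

Suppose a piece $R'$ is irregular, as witnessed by $\lambda$ and $R''$. Split it into at most four rectangles, one of which is $R''$. By the variance decomposition, the energy rises by at least

$$\frac{|R''|}{|R|}\,|\mu_\lambda(R'')-\mu_\lambda(R')|^2\ge\delta^2\frac{|R'|}{|R|}.$$

Start from the trivial partition. While the irregular pieces contain more than $\delta|R|$ points, split them all. Each round adds at least $\delta^3$ to the energy, so there are at most $\kappa/\delta^3$ rounds. ■

### Appendix B: Proofs

**Proof of Proposition 4.** Constants may depend on $n$, $p$ and $\varepsilon$, but not on $t$.

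*Step 1: choice of $P$.* Write $\langle v,u\rangle=\mathrm{Tr}(v^{\mathsf T}u)$, a nondegenerate $\mathbb F_p$-bilinear form on $V$. Equation (4) gives

$$\chi_\lambda(u,v)=\omega^{\lambda_1}\omega^{\langle v,G_\lambda u\rangle},\qquad (G_\lambda)_{ij}=(\lambda_{n+i}-\lambda_j)P_{ij}. \tag{B1}$$

The matrix $G_\lambda$ is linear in $\lambda$. Call $\lambda$ *balanced* if no value occurs in more than $n$ of its $2n$ coordinates.

Treat the entries of $P$ as indeterminates. By the Frobenius–König theorem, $\det G_\lambda$ vanishes identically only if $G_\lambda$ has a zero submatrix whose numbers of rows and columns add up to $n+1$. The corresponding $n+1$ coordinates of $\lambda$ are then equal, so $\lambda$ is not balanced. Therefore

$$\prod_{i,j}P_{ij}\prod_{\lambda\text{ balanced}}\det G_\lambda$$

is a nonzero polynomial of degree at most $n^2+n\kappa$. Once $q$ exceeds this degree, we can choose $P$ over $\mathbb F_q$ at which it is nonzero.

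For this $P$, the matrix $G_\lambda$ is invertible when $\lambda$ is balanced. It is nonzero when the coordinates of $\lambda$ are not all equal. In the latter case, for uniform $(u,v)$,

$$|E[\chi_\lambda]|=\Pr(G_\lambda u=0)\le1/q. \tag{B2}$$

*Step 2: a test function.* Let

$$\psi=\sum_{|\lambda|<n}\chi_\lambda.$$

It is real, because the index set is closed under negation, and $|\psi|\le\kappa$. With $e_j$ the $j$th unit vector,

$$M=2n-1-\frac1p\sum_{j=1}^{2n}\sum_{\alpha\in\mathbb F_p}\chi_{-\alpha e_j}.$$

In $E[\psi\chi_{-\alpha e_j}]$, the term $\lambda=\alpha e_j$ contributes one. In every other term, $\lambda-\alpha e_j$ has between $1$ and $n$ nonzero coordinates, so (B2) applies. Thus $E[\psi\chi_{-\alpha e_j}]=1+O(1/q)$, also for $\alpha=0$. It follows that

$$E[\psi M]=-1+O(1/q). \tag{B3}$$

*Step 3: biased characters of a large regular rectangle.* Set

$$\theta=\frac1{16n\kappa},\qquad s_0=\Big\lceil\frac{8np}{\varepsilon}\Big\rceil,\qquad S=2nps_0,\qquad \delta=\min\Big(\theta,\frac{\varepsilon\theta^S}{128S}\Big).$$

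Let $A\times B$ be $\delta$-regular, and let $\Lambda$ be the $\mathbb F_p$-span of $\{\lambda:|\mu_\lambda|\ge\theta\}$. We claim that if $\Lambda$ contains a balanced vector $\lambda^*$, then

$$|A||B|\le8\theta^{-2S}N^{1+\varepsilon/2}. \tag{B4}$$

Choose a basis of $\Lambda$ from the spanning set. Repeating basis vectors as needed, write $\lambda^*=\lambda^1+\dots+\lambda^r$ with $r\le2np$ and $|\mu_{\lambda^i}|\ge\theta$ for each $i$.

Let $X$ be uniform on $A$, and let $H_s$ be the Shannon entropy of a sum of $s$ independent copies of $X$. We use the increments of this sequence, in the manner of Kaimanovich and Vershik (1983). Since $0\le H_s\le\log N$, some $s\in\{1,\dots,s_0\}$ satisfies

$$H_{s+1}-H_s\le(\log N)/s_0.$$

Let $X^1,\dots,X^r$ be sums of $s$ copies each, independent of one another and of $X$. Put

$$U=\sum_{i=1}^rG_{\lambda^i}X^i.$$

We bound the entropy of $U$ from both sides.

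For the lower bound, note that $U+G_{\lambda^*}X=\sum_iG_{\lambda^i}(X+X^i)$. The invertibility of $G_{\lambda^*}$, data processing and subadditivity of entropy give

$$\begin{aligned}
\log|A|&\le H(U+G_{\lambda^*}X)=H(U)+I(X;\,U+G_{\lambda^*}X)\\
&\le H(U)+I(X;\,X+X^1,\dots,X+X^r)\\
&\le H(U)+r(H_{s+1}-H_s)\le H(U)+\tfrac\varepsilon4\log N.
\end{aligned}\tag{B5}$$

For the upper bound, expand $U=\sum_{l=1}^{rs}G_{\nu_l}X_l$. Here the $X_l$ are independent and uniform on $A$, each $\nu_l$ is one of the $\lambda^i$, and $rs\le S$. Let $Y$ be an independent uniform point of $B$, and put $\varphi(w)=E[\omega^{\langle Y,w\rangle}]$. By (B1), the random variable

$$\Xi=E_Y\Big[\prod_l\chi_{\nu_l}(X_l,Y)\Big]$$

has modulus $|\varphi(U)|$. Telescoping gives

$$\Xi-\prod_l\mu_{\nu_l}=\sum_l\Big(\prod_{k<l}\mu_{\nu_k}\Big)E_Y\Big[\big(\chi_{\nu_l}(X_l,Y)-\mu_{\nu_l}\big)\prod_{k>l}\chi_{\nu_k}(X_k,Y)\Big].$$

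Each summand has expected modulus at most $16\delta$. To see this, condition on the $X_k$ with $k>l$. Then apply (A1), taking $g$ to be the last product and $f(X_l)$ the conjugate phase of the inner expectation.

Since $|\prod_l\mu_{\nu_l}|\ge\theta^S$, Markov's inequality yields

$$\Pr\big(|\varphi(U)|<\theta^S/2\big)\le32S\delta\theta^{-S}\le\varepsilon/4.$$

By Parseval's identity, $\sum_w|\varphi(w)|^2=N/|B|$. Hence at most $4\theta^{-2S}N/|B|$ points $w$ satisfy $|\varphi(w)|\ge\theta^S/2$. Conditioning on whether $U$ is one of them gives

$$H(U)\le\log2+\log\big(4\theta^{-2S}N/|B|\big)+\tfrac\varepsilon4\log N.$$

Together with (B5), this proves (B4).

*Step 4: the test function on rectangles.* Suppose a $\delta$-regular rectangle violates (B4), so that $\Lambda$ contains no balanced vector.

If two coordinates are not identically equal on $\Lambda$, they agree on exactly a fraction $1/p$ of $\Lambda$. There are $n(2n-1)<p$ pairs of coordinates, so some member of $\Lambda$ separates every such pair. That member is not balanced, so it is constant on a set of more than $n$ coordinates. By its choice, every member of $\Lambda$ is constant on this set.

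Let $J$ be the complementary set of coordinates, so $|J|<n$. Any $\lambda\in\Lambda$ with $|\lambda|<n$ must vanish outside $J$. Consequently, each term of $\psi$ whose index is not supported in $J$ has $|\mu_\lambda|<\theta$. The other terms have total average

$$\sum_{\mathrm{supp}\,\lambda\subseteq J}\mu_\lambda=p^{|J|}\Pr(b_j=0\text{ for all }j\in J)\ge0,$$

where the probability is over the rectangle. The average of $\psi$ on this rectangle is thus at least $-\kappa\theta$.

Now apply Lemma A1 to an arbitrary rectangle $R$. Use the bound just proved on the regular pieces that violate (B4), and use $\psi\ge-\kappa$ on all other pieces. Since $\kappa\theta+\kappa\delta\le1/(8n)$, there is a constant $C$ such that

$$\sum_R\psi\ge-\frac{|R|}{8n}-CN^{1+\varepsilon/2}. \tag{B6}$$

*Step 5: conclusion.* Let $M'$ be within $1/(4\kappa)$ of $M$ in each entry, and suppose it is a sum of $\sigma$ nonnegative rank-one matrices. The entries of $M'$, and hence of each summand, are at most $2n$. Each summand is its largest entry times an average of indicators of rectangles. Therefore (B6) gives

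$$\sum\psi M'\ge-\frac1{8n}\sum M'-2n\sigma CN^{1+\varepsilon/2}\ge-\frac{N^2}4-2n\sigma CN^{1+\varepsilon/2}.$$

On the other hand, (B3) gives $\sum\psi M'\le(-3/4+O(1/q))N^2$. For large $t$ we conclude that $\sigma\ge N^{1-\varepsilon/2}/(8nC)\ge N^{1-\varepsilon}$. ■

**Proof of Proposition 3.** We may assume $\varepsilon<1/3$. Fix a prime $p>n(2n-1)$ with $n\le p^{\varepsilon/2}$. Put $C^w=\sum_{j=2}^nc_j^w$, and let $q=p^t$ be the largest power of $p$ such that

$$\frac{n^2q^2}m\le\frac{c^s}{c^s+C^w}. \tag{B7}$$

Then $N=q^n=\Theta(K^{1/2})$. Take $P$ and $M$ from Proposition 4, applied with $\varepsilon/2$.

*Step 1: encoding by integers.* We use a digit encoding, as in Pokutta and Van Vyve (2013). Create an *item* $(i,\alpha,\beta)$ of class $i$ for each $1\le i\le n$ and $\alpha,\beta\in\mathbb F_q$.

In a fixed $\mathbb F_p$-basis of $V$, write $\alpha Pe_i-\beta e_i$ as $nt$ digits from $\{0,\dots,p-1\}$. Append $n$ further digits, of which the $i$th is one and the rest are zero. The *weight* of the item is the integer with these digits in base $np$. Adding $n$ weights produces no carries.

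Consider a selection $(i,u_i,\beta_i)$, $i=1,\dots,n$, with one item per class. Its first $nt$ digit sums are all divisible by $p$ exactly when $(\beta_1,\dots,\beta_n)=Pu$. In that case we call it *the selection of $u$*. Each of these digit sums then lies in $\{0,p,\dots,(n-1)p\}$. So the selections of all $u\in V$ have at most $n^{nt}\le N^{\varepsilon/2}$ different total weights.

Group the rows of $M$ by this total weight. Some group $V_0$, with total weight $w^*$, has the following property:

(∗) Every nonnegative matrix within $1/(4\kappa)$ of the submatrix of $M$ on $V_0\times V$ has nonnegative rank at least $N^{1-\varepsilon}$.

Otherwise, stacking the approximations for all groups would contradict Proposition 4. Because there are no carries, $n$ items have total weight $w^*$ if and only if they form the selection of some $u\in V_0$.

*Step 2: the instance.* Let $\Omega=2n(np)^{nt+n}$, and note that $\Omega=O(N^{1+\varepsilon/2})=o(K)$. For each of the $nq^2$ items, of weight $w$ say, the list $\mathbf z^0$ has a *long* entry

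$$2+\frac{w-w^*/n}{\Omega},$$

which lies within $1/(2n)$ of $2$. Its other $m-nq^2$ entries are *short* and equal $1$.

Call a scenario *tied* if its total duration at $\mathbf z^0$ is $d=2n$. A scenario with a short job has total at most $d-1/2$. Thus the tied scenarios are exactly the orderings of the selections of $u\in V_0$. Every other total differs from $d$ by at least $1/\Omega$.

Let $\mathcal B$ be the box in which the short entries equal $1$ and each long entry is within $\rho$ of its value in $\mathbf z^0$. In case (b), take $\rho=1/(2n\Omega)$ and $\tau=K^{-2}$. In case (a), take $\tau=0$, and take $0<\rho\le1/(2n\Omega)$ small enough that $\mathcal B$ lies in the given neighborhood. In both cases $\mathcal B\subseteq[1,3]^m$, and the formulation has error at most $\tau$ on $\mathcal B$. The total of an untied scenario stays on one side of $d$ throughout $\mathcal B$.

*Step 3: the optimal schedule.* We claim that $\mathbf x=(1,\dots,1)$ is optimal throughout $\mathcal B$. All durations are at least one, so this schedule never idles. Its waiting times are $\sum_{i<j}(Z_i-1)$, and its tardiness $(\sum_iZ_i-d)^+$ is the least possible.

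For any other schedule, put $\Delta=\max_{j\le n}(a_j-j+1)\ge0$. If all jobs are short, that schedule idles for time $\Delta$ and saves no waiting. In any other scenario, it saves at most $\Delta$ of each waiting time. By (B7), the probability $\pi$ that some job is long is at most $c^s/(c^s+C^w)$. The change in expected cost is therefore at least $\Delta(c^s(1-\pi)-C^w\pi)\ge0$, which proves the claim.

It follows that there is an affine function $F$ such that, on $\mathcal B$,

$$Q^*(\mathbf z)=F(\mathbf z)+\frac{c_\ell}K\sum_{k\text{ tied}}\big(\mathrm{tot}_k(\mathbf z)-d\big)^+,$$

where $\mathrm{tot}_k$ is the total duration in scenario $k$. For $u\in V_0$, let $\mathrm{tot}_u$ be the total duration of the selection of $u$. The affine function

$$F_u=F+\frac{c_\ell}K(\mathrm{tot}_u-d)$$

satisfies $F_u\le Q^*$ on $\mathcal B$.

*Step 4: recovering the matrix.* For $v\in V$, obtain $\mathbf z^v$ from $\mathbf z^0$ by subtracting from the entry of item $(i,\alpha,\beta)$ the amount

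$$\frac\rho2\Big(\mathbf 1\big\{\mathrm{Tr}(\alpha\check v_i)+\mathbf 1\{i=1\}\ne0\big\}+\mathbf 1\big\{\mathrm{Tr}(\beta\check v_{n+i})\ne0\big\}-\frac1n\Big). \tag{B8}$$

Then $\mathbf z^v\in\mathcal B$. By Equations (4) and (5), $\mathrm{tot}_u(\mathbf z^v)=d-\rho M(u,v)/2\le d$ for every $u\in V_0$. Hence $Q^*(\mathbf z^v)=F(\mathbf z^v)$, and

$$Q^*(\mathbf z^v)-F_u(\mathbf z^v)=\frac{c_\ell\rho}{2K}M(u,v). \tag{B9}$$

Let the formulation have size $\sigma$. The pairs $(\mathbf y,\mathbf z)$ that satisfy its constraints and have $\mathbf z\in\mathcal B$ form a nonempty polyhedron with at most $\sigma+2m$ inequalities. For each $u\in V_0$, the affine function $\mathbf c\mathbf y-F_u(\mathbf z)+\tau$ is nonnegative on this polyhedron. By Farkas' lemma, it agrees there with a nonnegative constant plus a nonnegative combination of the slacks.

Evaluate these identities at $(\mathbf y^v,\mathbf z^v)$, where $\mathbf y^v$ is optimal for $\mathbf z^v$. The multipliers depend only on $u$ and the slacks only on $v$. So the matrix

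$$M'(u,v)=\frac{2K}{c_\ell\rho}\big(\mathbf c\mathbf y^v-F_u(\mathbf z^v)+\tau\big)$$

is nonnegative and has nonnegative rank at most $\sigma+2m+1$.

By (B9), each entry of $M'$ is within $4K\tau/(c_\ell\rho)$ of the corresponding entry of $M$. This error is zero in case (a) and $O(\Omega/K)=o(1)$ in case (b). Property (∗) now gives

$$\sigma+2m+1\ge N^{1-\varepsilon}=\Theta(K^{1/2-\varepsilon/2}).$$

Since $m\le K^{1/3}$ and $\varepsilon<1/3$, we have $\sigma\ge K^{1/2-\varepsilon}$ for large $m$. ■

**Proof of Proposition 6.** For the lower bound, fix $\varepsilon>0$ and use the items of Step 1 above, with $q$ the largest power of $p$ satisfying $q^2\le m$. Take capacity $w^*$, and fill each class up to $m$ items with items too heavy to select.

The face on which the total weight equals $w^*$ has the selections of $u\in V_0$ as its vertices. For each $v$, the sum of the bracket in (B8) over the selected items is a linear function of the incidence vector. At the vertex $u$ it equals $M(u,v)\ge0$. Farkas' lemma, applied as in Step 4, shows that an extended formulation with $\sigma$ inequalities gives this submatrix nonnegative rank at most $\sigma+1$. By (∗), $\sigma+1\ge N^{1-\varepsilon}$, where $N=\Theta(m^{n/2})$.

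For the upper bound, divide the classes into two groups of at most $\lceil n/2\rceil$. Mark on the real line the weight of each selection from the first group, and the capacity left by each selection from the second. Join consecutive marks by arcs directed to the right. Add an arc from a source to the mark of each first-group selection, and an arc to a sink from the mark of each second-group selection.

The source–sink paths correspond exactly to the feasible selections. The unit flow polytope of this acyclic network therefore projects onto the knapsack polytope, and it has $O(m^{\lceil n/2\rceil})$ inequalities. ■
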